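# On the Rate of Regularized Leveraging over Infinite Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a base learner are needed to minimize an $\ell_1$-regularized convex loss over a bounded, possibly infinite hypothesis space. We give a new leveraging algorithm whose rate is governed by how well linear subspaces approximate that space. For a base class of VC dimension $V$, an exact base learner and a given $\ell_1$ bound, the error after $t$ calls is $\mathcal O(t^{-1-1/V})$ for smooth losses and $\mathcal O(t^{-1/2-1/(2V)})$ for Lipschitz losses, independently of the sample size. A variant maximizes the margin at the latter rate, up to logarithmic factors. No algorithm has better exponents over all classes with the same approximation properties. Approximate base learners are covered, with an unavoidable change of benchmark. We count only base learner calls, and assume that the convex programs between calls are solved exactly.

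## 1 Introduction

A leveraging algorithm calls a base learner on weighted versions of a sample of size $N$ and combines the returned hypotheses linearly. Rätsch, Mika and Warmuth [RMW01] analyzed such algorithms, with and without an $\ell_1$ penalty, as coordinate descent. They obtained linear convergence for finite hypothesis spaces, with a constant that depends on $N$, on the number of hypotheses and on a Hoffman constant. They observed that learning theory needs rates that do not depend on $N$. They left infinite hypothesis spaces, better rates and a fuller treatment of regularization for future work.

We address these questions together. The table gives the error of our algorithms after $t$ calls to an exact base learner, for hypotheses bounded by one and a fixed $\ell_1$ bound.

| Hypothesis space | Smooth loss | Lipschitz loss, or margin |
|---|---|---|
| arbitrary (known rates) | $t^{-1}$ | $t^{-1/2}$ |
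| VC dimension $V$ | $t^{-1-1/V}$ | $t^{-1/2-1/(2V)}$ |
| decision trees of fixed size on $P$ features, $P$ fixed | $t^{-2+o(1)}$ | $t^{-1+o(1)}$ |
| Gaussian basis functions on a fixed ball in $\mathbb R^P$ | $\exp(-ct^{1/(P+1)})$ | $\exp(-ct^{1/(P+1)})$ |
| span of dimension $r$ | $\exp(-ct/(r+1))$ | $\exp(-ct/(r+1))$ |

The bounds for losses do not depend on $N$. Those for the margin carry a factor $\mathcal O(\ln N\,\ln(Nt))$. In particular, a weak learner with edge $g$ from a class of VC dimension $V$ can be boosted to a *voting* classifier of margin $g/2$ in $\tilde{\mathcal O}(g^{-2V/(V+1)})$ rounds. The usual bound is $\mathcal O(g^{-2}\ln N)$.

We show that the exponents in the second row are optimal under the width condition from which we derive them. We also show that the coordinate descent method of [RMW01] cannot attain them.

**Relation to Previous Work** For smooth losses with an $\ell_1$ constraint or penalty, the standard rate independent of $N$ is $\mathcal O(1/t)$ [Zha03, SSZ10]. Fully corrective methods are asymptotically linearly convergent if the solution is sparse and nondegenerate [FGW19, BCFW21]. We assume nothing about the solution. Margin maximization to precision $\epsilon$ takes $\mathcal O(\epsilon^{-2}\ln N)$ calls [RW05, WLR06], and there are matching lower bounds for unrestricted classes [KY15].

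For simple classes it is known that smaller ensembles *exist* [Mak96, MWW93]. Discrepancy methods can shrink an ensemble after boosting [GLM19], but this saves no calls. The orthogonal greedy algorithm attains the improved rates for the unregularized squared loss [SX22, LS24]. It does not control the $\ell_1$ norm, so it solves neither the regularized problem nor the margin problem. Alon, Gonen, Hazan and Moran [AGHM21] boost VC classes in fewer than $g^{-2}$ rounds by replacing the vote with a more complex rule.

Our method is a regularized form of the method of inscribed ellipsoids [TKE88], and its analysis borrows from the volumetric barrier [Vai96, LSW15]. Its constraints have the form used in confidence-weighted learning [DCP08]. The determinant that replaces the dimension is the information gain of [SKKS10]. Logarithmic call counts in finite dimension, as in the last row of the table, are familiar from cutting plane methods (see also [Log26]), and we do not claim that row as new in itself.

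Bullins, Guzmán, Martínez-Rubio and Molina [BGMM26] bound the oracle complexity of Lipschitz convex optimization by a sequential fat-shattering dimension. That may offer another route to call counts for our nonsmooth problems. The algorithms here are explicit, and each step is a convex program.

Section 2 sets up the problem. Section 3 analyzes the cutting plane method and applies it to leveraging. Section 4 treats margins, and Section 5 gives the lower bounds.

## 2 Regularized leveraging revisited

### 2.1 The Optimization Problem

We identify a function with its values on the sample, and use $\langle f,f'\rangle=\frac1N\sum_n f(\mathbf x_n)f'(\mathbf x_n)$ with norm $\|\cdot\|$. The hypothesis space $\mathcal H=-\mathcal H$ is any nonempty set of functions with values in $[-1,1]$. An *ensemble* is a finitely supported vector $\boldsymbol\alpha\ge0$ indexed by $\mathcal H$, and $f_{\boldsymbol\alpha}=\sum_h\alpha_hh$. Given $\gamma\ge0$ and $B>0$, the problem is

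$$\text{minimize}\quad \mathrm F(\boldsymbol\alpha)=\mathrm G(f_{\boldsymbol\alpha})+\gamma\|\boldsymbol\alpha\|_1\quad\text{subject to}\quad\|\boldsymbol\alpha\|_1\le B. \tag{1}$$

This is the penalized problem of [RMW01] whenever $B$ is at least the norm of one of its solutions. If $\mathrm G\ge0$ and $\gamma>0$, any $B\ge\mathrm G(0)/\gamma$ leaves the infimum unchanged.

The loss $\mathrm G:\mathbb R^N\to\mathbb R$ is convex. With respect to $\|\cdot\|$, it is either *$L$-smooth* (its gradient is $L$-Lipschitz) or *$\Lambda$-Lipschitz*, with known constant.

The averaged squared and logistic losses have $L=1$ and $L=1/4$. The averaged hinge and absolute losses have $\Lambda=1$. The exponential loss has $L=e^B$ once it is continued quadratically below the margin $-B$, which does not change (1).

### 2.2 The Dual

Let $\Psi(\mathbf d)=\sup_f\{-\langle\mathbf d,f\rangle-\mathrm G(f)\}$. This function is closed and convex. It is $1/L$-strongly convex if $\mathrm G$ is $L$-smooth.

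As in [RMW01], a weighting $\mathbf d$ includes the labels, and $\langle\mathbf d,h\rangle$ is the *edge* of $h$. For losses that decrease with the margins, $\Psi(\mathbf d)<\infty$ forces $y_nd_n\ge0$, so $\mathbf d$ is an ordinary weighting of the sample.

For a set $S$ of hypotheses put $\pi_S(\mathbf d)=\sup_{h\in S}(\langle\mathbf d,h\rangle-\gamma)_+$. The definition of $\Psi$ gives, for every $\mathbf d$ and every feasible ensemble over $S$,

$$\mathrm F(\boldsymbol\alpha)\ge-\Psi(\mathbf d)-B\pi_S(\mathbf d). \tag{2}$$

For finite $S$, let $\mathrm F_S$ be the minimum of (1) over $S$, attained at the combined hypothesis $f_S$. The optimality conditions provide $\mathbf d_S\in-\partial\mathrm G(f_S)$ for which (2) is an equality. Therefore

$$-\mathrm F_S=\Psi(\mathbf d_S)+B\pi_S(\mathbf d_S)=\min_{\mathbf d}\{\Psi(\mathbf d)+B\pi_S(\mathbf d)\},\qquad -f_S\in\partial\Psi(\mathbf d_S). \tag{3}$$

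### 2.3 The Base Learner

**Definition 1 ($\delta$-Optimality, after [RMW01]).** *Let $0<\delta\le1$. A base learner is $\delta$-optimal if, for each $\mathbf d$ with $\Psi(\mathbf d)<\infty$, it returns $h\in\mathcal H$ with $\langle\mathbf d,h\rangle\ge\delta\sup_{h'\in\mathcal H}\langle\mathbf d,h'\rangle$. It is exact if $\delta=1$. We write $\mathrm F^*_\delta$ for the infimum of (1) over the class $\delta\mathcal H$, that is,*

$$\mathrm F^*_\delta=\inf\{\mathrm G(f_{\boldsymbol\alpha})+(\gamma/\delta)\|\boldsymbol\alpha\|_1:\ \|\boldsymbol\alpha\|_1\le\delta B\}.$$

For $\delta=1$ this is the optimum of (1). For $\delta<1$ no better benchmark is possible in general. Indeed, if $\mathcal H=\{\pm h,\pm\delta h\}$, a $\delta$-optimal learner need never reveal $h$. (For the same reason, Corollary 11 of [RMW01] needs a stronger condition on the learner when $\delta<1$. See Remark 9.)

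### 2.4 Preliminaries

Let $\kappa_m$ be the least number with the following property. For every probability measure $\mu$ on the sample, some subspace of dimension at most $m$ is within $L_2(\mu)$-distance $\kappa_m$ of every $h\in\mathcal H$. These are uniform Kolmogorov widths, and $\kappa_0\le1$. The *width condition* with $p\ge0$ and $A\ge1$ is

$$\kappa_m^2\le A\,m^{-p}\qquad(m\ge1). \tag{4}$$

**Definition 2 (Resolution).** *The resolution $\omega_T$ is the infimum of all $\omega>0$ such that*

$$\ln\det(I+\omega^{-2}K)\le T/50,\qquad K_{ij}=1+\langle h_i,h_j\rangle_{L_2(\mu)},$$

*for all $\mu$ and all $h_1,\dots,h_T\in\mathcal H\cup\{0\}$.*

Our bounds are stated in terms of $\omega_T$, but the algorithms do not need to know it.

**Lemma 3.**

1. *For every $m\ge0$, $\ \omega_T\le15\max\{\kappa_m,\ e^{-T/(400(m+1))}\}$.*
2. *Under (4), $\omega_T^2\le C_pA\,T^{-p}$, where $C_p\ge1$ depends only on $p$. One constant serves for all $p\le1$.*

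*Proof.* The matrix $K$ is the Gram matrix of the vectors $(h_i,1)$. They have squared norm at most 2 and lie within $\kappa_m$ of a subspace of dimension at most $m+1$. So the eigenvalues $\lambda_1\ge\dots\ge\lambda_T$ of $K$ satisfy

$$\sum_j\lambda_j\le2T,\qquad\sum_{j>m+1}\lambda_j\le T\kappa_m^2.$$

For part 1, let $\omega$ be the stated bound and $x=T/(100(m+1))$. The eigenvalues beyond the first $m+1$ contribute at most $T\kappa_m^2/\omega^2\le T/100$ to the log-determinant. By concavity, the others contribute at most

$$(m+1)\ln(1+200x/\omega^2)\le(m+1)\ln(1+xe^{x/2})\le(m+1)x=T/100.$$

For part 2 and $j\ge3$, take $m=\lfloor(j-1)/2\rfloor\ge j/4$. Then $m\lambda_j\le T\kappa_m^2$, so $\lambda_j\le TA(4/j)^{1+p}$. The last bound also holds for $j\le2$. With $\omega^2=CAT^{-p}$, the log-determinant is at most

$$T\int_0^1\ln\big(1+(4/x)^{1+p}/C\big)\,dx.$$

The integral increases with $p$ and tends to 0 as $C\to\infty$. □

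The next estimates are standard in nature.

**Lemma 4.**

1. *If $\mathcal H=\pm\mathcal H_0$, where $\mathcal H_0$ is a $\{\pm1\}$-valued class of VC dimension at most $V\ge1$, then (4) holds with $p=1/V$ and $A=120$.*
2. *For axis-parallel decision trees with at most $k$ leaves on $P$ features, (4) holds for every $p<1$, with $A$ depending only on $k,P,p$.*
3. *For the functions $\pm e^{-|\mathbf x-\mathbf c|^2}$, with $\mathbf x$ and $\mathbf c$ in a fixed ball of $\mathbb R^P$, we have $\kappa_m\le Ce^{-cm^{1/P}}$, where $C,c>0$ depend only on the ball.*

*Proof.* 1. By Haussler's theorem [Hau95], for every $\mu$ and $0<\epsilon\le1$ there are at most $e(V+1)(2e/\epsilon)^V$ members of $\mathcal H_0$ such that every member agrees with one of them outside a set of measure $\epsilon$. For $\epsilon=4e^2m^{-1/V}$ this number is at most $m$. Hence $\kappa_m^2\le4\epsilon$, which is trivially true if $\epsilon>1$.

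2. Order the support of $\mu$ by each feature, breaking ties arbitrarily. Replace each feature value by the measure of the preceding points. A tree is a combination, with coefficients in $[-1,1]$, of at most $k2^P$ indicators of orthants $\prod_i[0,b_i)$. Here $b_i$ can be taken equal to the measure of the corresponding initial segment.

Round each $b_i$ down to a multiple of $2^{-s}$. This removes measure at most $P2^{-s}$. The rounded orthant is a disjoint union of at most $(s+1)^P$ dyadic boxes with sides at least $2^{-s}$.

There are $(s+1)^P$ shapes of such boxes, and at most $2^s$ boxes of each shape have measure above $2^{-s}$. The span of these heavy boxes has dimension at most $2^s(s+1)^P$. It approximates every orthant with squared error at most $((s+1)^P+P)2^{-s}$. This gives (4) for every $p<1$.

3. The functions are entire and uniformly bounded on each complex ball. Their Taylor polynomials of degree $s$ therefore have uniform error $\mathcal O(e^{-s})$, and lie in a space of dimension at most $(s+1)^P$. □

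## 3 Main Result

We first analyze a cutting plane method without reference to learning. We then apply it to the dual of (1).

### 3.1 Cutting Planes with a Gaussian Reference

Let $Z\subseteq\mathbb R^n$ be closed and convex, $z_0\in Z$ and $\tau>0$. When queried at $z_i\in Z$, an oracle returns an arbitrary affine function $\ell_i$ with gradient $a_i$. We use two geometries.

- *Euclidean:* $D(z',z)=\frac12|z'-z|^2$ and $W=\tau^2I$.
- *Entropic:* $Z$ lies in the probability simplex, $n\ge2$, $z_0$ is uniform and $D(z',z)=\sum_k z'(k)\ln(z'(k)/z(k))$. Here $W=\tau^2\operatorname{diag}(w)$, where $w$ starts at $z_0$ and only grows.

For positive definite $\Sigma$, write $|a|_\Sigma=(a^\top\Sigma a)^{1/2}$ and

$$E_W(\Sigma)=\tfrac12\big[\operatorname{tr}(W^{-1}\Sigma)-n-\ln\det(W^{-1}\Sigma)\big]\ge0.$$

This is the relative entropy between centered Gaussians with covariances $\Sigma$ and $W$. After $t$ queries, let $u=\min_{i\le t}\ell_i(z_i)$. The *master problem* is

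$$\min_{z\in Z,\ \Sigma\succ0}\ \tau^{-2}D(z,z_0)+E_W(\Sigma)\quad\text{subject to}\quad\ell_i(z)+|a_i|_\Sigma\le u\quad(i\le t). \tag{5}$$

Thus every cut must hold with one standard deviation to spare. The problem is convex in $(z,\Sigma^{1/2})$. For $t=0$ its solution is $(z_0,W)$ and its value is 0. We count this as the first master problem of a run.

**Algorithm 1 – The cutting plane method.**

1. **Input:** $Z$, $z_0$, $\tau$, the geometry, number of queries $T$
2. **Initialize:** $z_1=z_0$
3. **Do for** $t=1,\dots,T$:
   - (a) Query the oracle at $z_t$, obtain $\ell_t$ and update $u$.
   - (b) If no $z\in Z$ has $\max_{i\le t}\ell_i(z)<u$, stop.
   - (c) Solve (5) for $(z,\Sigma)$. In the entropic case, if $z(k)>w(k)$ for some $k$, set $w(k)=2z(k)$ for all such $k$ and repeat (c).
   - (d) Set $z_{t+1}=z$.

If step 3b does not stop the run, then all $a_i\ne0$ and (5) is strictly feasible. Its sublevel sets are compact, so it has a solution. Each $w(k)$ starts at $1/n$, changes only while it is below 1, and at least doubles when it changes. So step 3c is repeated at most $n\lceil\log_2n\rceil\le n^2$ times in the whole run.

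The key fact is that each query raises the value of (5) by a constant, whatever the dimension and however $W$ grows.

**Proposition 5 (Progress).** *Let $(z,\Sigma)$ solve a master problem of the run, with value $\Phi$. Let $(z',\Sigma')$ solve a later one, with value $\Phi'$. Then*

$$\Phi'-\Phi\ge\tau^{-2}D(z',z).$$

*If these are the problems that produce $z_t$ and $z_{t+1}$, then also $\Phi'-\Phi\ge1/50$.*

*Proof.* Primes refer to the later problem, so $u'\le u$ and $W'\succeq W$. Sums over $i$ range over the cuts of the earlier problem. Put $U=\tau^{-2}D(\cdot,z_0)$ and $s_i=u-\ell_i(z)>0$.

*The earlier problem.* Strict feasibility gives Lagrange multipliers $\nu_i\ge0$, with $|a_i|_\Sigma=s_i$ whenever $\nu_i>0$. Stationarity in $\Sigma$ reads

$$\Sigma^{-1}=W^{-1}+M,\qquad M=\sum_i(\nu_i/s_i)\,a_ia_i^\top.$$

Let $\sigma_i=\nu_is_i=(\nu_i/s_i)\,a_i^\top\Sigma a_i$. Then $\operatorname{tr}(W^{-1}\Sigma)=n-\sum_i\sigma_i$, so

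$$\Phi=U(z)+\tfrac12\ln\det(I+WM)-\tfrac12\sum_i\sigma_i. \tag{6}$$

Put $\xi=z-z'$ and $r_i=(u-\ell_i(z'))/s_i$. Then $a_i^\top\xi=(r_i-1)s_i$ and $0<|a_i|_{\Sigma'}\le r_is_i$.

The point $z$ minimizes $U+\sum_i\nu_i\ell_i$ over $Z$. In the entropic case it has full support, because $z_0\in Z$ does. In both cases the first-order condition gives

$$U(z')\ge U(z)+\sum_i\sigma_i(r_i-1)+\tau^{-2}D(z',z). \tag{7}$$

*The later problem.* For every $\tilde M\succeq0$,

$$E_{W'}(\Sigma')\ge\tfrac12\ln\det(I+W'\tilde M)-\tfrac12\operatorname{tr}(\tilde M\Sigma'), \tag{8}$$

since the difference of the two sides is $E_{(W'^{-1}+\tilde M)^{-1}}(\Sigma')$.

Let $g_i=\max(r_i,\frac12)^{-2}$ and $M'=\sum_ig_i(\nu_i/s_i)a_ia_i^\top$. Then $\operatorname{tr}(M'\Sigma')\le\sum_i\sigma_ig_ir_i^2$.

By the Cauchy–Binet formula, $\det(I+WM')$ is a polynomial in the $g_i$ with nonnegative coefficients. Its logarithm is therefore convex in the variables $\ln g_i$. Its partial derivatives in these variables at $g=\mathbf 1$ are the $\sigma_i$. Hence

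$$\ln\det(I+W'M')\ge\ln\det(I+WM')\ge\ln\det(I+WM)+\sum_i\sigma_i\ln g_i. \tag{9}$$

Combining (6)–(9) with $\tilde M=M'$ gives

$$\Phi'-\Phi\ge\tau^{-2}D(z',z)+\sum_i\sigma_i\phi_i,\qquad\phi_i=r_i-1+\tfrac12\ln g_i+\tfrac12(1-g_ir_i^2). \tag{10}$$

We have $\phi_i\ge g_i(r_i-1)^2/25$, by two cases.

- If $r_i\ge\frac12$, then $\phi_i=r_i-1-\ln r_i\ge\frac{(r_i-1)^2}{2\max(r_i,1)^2}\ge\frac{(r_i-1)^2}{8r_i^2}$.
- If $r_i<\frac12$, then $\phi_i=\ln2-\frac12+r_i(1-2r_i)>\frac4{25}$, while $g_i(r_i-1)^2\le4$.

In particular $\phi_i\ge0$, which proves the first assertion.

*Consecutive queries.* Now let $z=z_t$ and $z'=z_{t+1}$. We claim that $\xi^\top W'^{-1}\xi\le4\tau^{-2}D(z',z)$. This is clear in the Euclidean case. In the entropic case $w'\ge\max(z,z')$, so

$$\sum_k\frac{\xi(k)^2}{w'(k)}\le4\big|\sqrt z-\sqrt{z'}\big|^2\le4D(z',z).$$

Thus the right side of (10) is at least $Q/25$, where

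$$Q=\xi^\top(W'^{-1}+M')\xi=\xi^\top W'^{-1}\xi+\sum_i\sigma_ig_i(r_i-1)^2.$$

If $Q\ge\frac12$ we are done. Otherwise we use the new cut $a=a_t$. Since $u'\le\ell_t(z)$, it satisfies $0<|a|_{\Sigma'}\le a^\top\xi$. Apply (8) with

$$\tilde M=M'+\frac{aa^\top}{2(a^\top\xi)^2}.$$

Compared with $M'$, the trace grows by at most $\frac12$. By the Cauchy–Schwarz inequality, the determinant is multiplied by

$$1+\frac{a^\top(W'^{-1}+M')^{-1}a}{2(a^\top\xi)^2}\ge1+\frac1{2Q}\ge2.$$

So the right side of (10) improves by $\frac12(\ln2-\frac12)>\frac1{50}$. □

The *slack* of a point $z^\circ\in Z$ is $u-\max_i\ell_i(z^\circ)$ at the end of the run.

**Theorem 6 (Convergence of the Cutting Plane Method).** *Suppose $z^\circ\in Z$ has slack $\eta>0$ and $D(z^\circ,z_0)\le\tau^2T/200$. Then Algorithm 1 makes all $T$ queries, and some matrix $W$ of the run satisfies*

$$\ln\det\big(I+\eta^{-2}(a_i^\top Wa_j)_{i,j\le T}\big)>T/50. \tag{11}$$

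*In the entropic case with $\tau^2=200(\ln n)/T$, this $W$ can be chosen with $\sum_kw(k)\le18\lambda^2\ln n$, where $\lambda=1+\log_2(T+n^2)$.*

*Proof.* Since $\eta>0$, step 3b never stops the run. List all master problems, including repetitions, with solutions $z^0=z_0,z^1,\dots$ and values $0=\Phi^0\le\Phi^1\le\dots$. The last index is at most $T+n^2$. By Proposition 5 the last value is at least $T/50$. Let $j$ be the first index with $\Phi^j\ge T/50$, and let $W$ be the matrix of that problem.

Put $\Sigma=(W^{-1}+\eta^{-2}\sum_{i\le T}a_ia_i^\top)^{-1}$. Then $|a_i|_\Sigma\le\eta$ for all $i$, so $(z^\circ,\Sigma)$ is feasible for problem $j$. Also $\Sigma\preceq W$, so $\operatorname{tr}(W^{-1}\Sigma)\le n$. Therefore

$$\frac T{50}\le\Phi^j\le\frac T{200}+\frac12\ln\det\Big(I+\eta^{-2}W\sum_{i\le T}a_ia_i^\top\Big).$$

Sylvester's determinant identity gives (11).

It remains to bound $w$ in the entropic case. We have $w\le2\max_{i<j}z^i$ coordinatewise. We bound this maximum by the Rademacher–Menshov argument. Let $b_i=\sqrt{z^i}$. By Proposition 5,

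$$|b_{i'}-b_i|^2\le\tau^2(\Phi^{i'}-\Phi^i)\qquad(i<i').$$

Fix $l$, and consider the increments of $b$ over the dyadic intervals of length $2^l$ in $[0,j-1]$. Their squared norms sum to at most $\tau^2\Phi^{j-1}\le4\ln n$. So the coordinatewise maximum of their absolute values has norm at most $2\sqrt{\ln n}$.

Each $b_i-b_0$ with $i<j$ is a sum of at most one such increment for each of at most $\lambda$ values of $l$. Thus

$$\Big|\max_{i<j}b_i\Big|\le1+2\lambda\sqrt{\ln n}\le3\lambda\sqrt{\ln n}.$$

Squaring and doubling gives the claim. □

### 3.2 Leveraging and Cutting Planes

We apply the Euclidean method to

$$Z=\{(\mathbf d,\zeta):\ \zeta\ge\Psi(\mathbf d)/B\},\qquad|(\mathbf d,\zeta)|^2=\|\mathbf d\|^2+\zeta^2,$$

in orthonormal coordinates. At $z=(\mathbf d,\zeta)$ the oracle calls the base learner on $\mathbf d$, obtains $h$, and returns

$$\ell(\mathbf d',\zeta')=\begin{cases}\zeta'+\langle\mathbf d',h\rangle-\gamma&\text{if }\langle\mathbf d,h\rangle>\gamma,\\ \zeta'&\text{otherwise.}\end{cases} \tag{12}$$

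For finite $S$, write $z_S=(\mathbf d_S,\Psi(\mathbf d_S)/B)$.

**Algorithm 2 – A leveraging algorithm for problem (1).**

1. **Input:** sample, loss $\mathrm G$ with its constant $L$ or $\Lambda$, and $\gamma$, $B$
2. **Initialize:** call the base learner on some $\mathbf d\in-\partial\mathrm G(0)$ and obtain $h$. Set $S=\{h\}$, $\underline{\mathrm F}=\mathrm G(0)-B(\langle\mathbf d,h\rangle-\gamma)_+$ and $\Delta_0=\mathrm F_S-\underline{\mathrm F}$.
3. **Do for** $j=1,2,\dots$, as long as $\Delta_{j-1}>0$:
   - (a) Set $T=2^j$. Set $R=2\sqrt{L\Delta_{j-1}}$ for a smooth loss, and $R=3\Lambda$ for a Lipschitz loss.
   - (b) Run Algorithm 1 with the oracle (12), $z_0=z_S$ and $\tau=10R/\sqrt T$.
   - (c) Add the returned hypotheses to $S$. Replace $\underline{\mathrm F}$ by $\max(\underline{\mathrm F},-Bu)$, with the final $u$ of that run.
   - (d) Solve (1) over $S$ and set $\Delta_j=\mathrm F_S-\underline{\mathrm F}$.
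4. **Output** at any time: the last computed solution of (1) over $S$.

**Theorem 7.** *Under the assumptions of Section 2.1, run Algorithm 2 with a $\delta$-optimal base learner. After stage $j$ its output satisfies $\mathrm F(\boldsymbol\alpha)-\mathrm F^*_\delta\le\Delta_j$. The $\Delta_j$ are nonincreasing. With $T=2^j$ they satisfy*

$$\Delta_0\le\tfrac12LB^2,\qquad\Delta_j\le20B\sqrt{L\Delta_{j-1}}\;\frac{\omega_T}{\sqrt T}\qquad\text{if $\mathrm G$ is $L$-smooth},$$

$$\Delta_0\le\Lambda B,\qquad\Delta_j\le30\Lambda B\;\frac{\omega_T}{\sqrt T}\qquad\text{if $\mathrm G$ is $\Lambda$-Lipschitz}.$$

*Proof.* Every query $z=(\mathbf d,\zeta)\in Z$ with answer $h$ satisfies

$$-B\ell(z)\le-\Psi(\mathbf d)-B(\langle\mathbf d,h\rangle-\gamma)_+\le-\Psi(\mathbf d)-B\pi_{\delta\mathcal H}(\mathbf d)\le\mathrm F^*_\delta, \tag{13}$$

by Definition 1 and (2). The same chain covers the initial call, where $\Psi(\mathbf d)=-\mathrm G(0)$. So $\underline{\mathrm F}\le\mathrm F^*_\delta$ throughout, which is the first claim. Monotonicity is clear.

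If the initial hypothesis has edge at most $\gamma$, then $\Delta_0\le0$. Otherwise, the ensemble with weight $B$ on $h$ shows $\Delta_0\le LB^2/2$ in the smooth case. The zero ensemble shows $\Delta_0\le\Lambda B$ in the Lipschitz case.

Let $S$ and $S'$ be the sets before and after stage $j$. We may assume $\Delta_j>0$. By (3), every cut of the stage has $\ell_i(z_{S'})\le-\mathrm F_{S'}/B$. After step 3c we have $u\ge-\underline{\mathrm F}/B$. Hence $z_{S'}$ has slack $\eta\ge\Delta_j/B$.

Next we show $|z_{S'}-z_S|\le R$. By (3), $\Psi$ has subgradients of norm at most $B$ at both $\mathbf d_S$ and $\mathbf d_{S'}$. So $|\Psi(\mathbf d_{S'})-\Psi(\mathbf d_S)|\le B\|\mathbf d_{S'}-\mathbf d_S\|$, and

$$|z_{S'}-z_S|^2\le2\|\mathbf d_{S'}-\mathbf d_S\|^2.$$

In the Lipschitz case both weightings have norm at most $\Lambda$, which suffices. In the smooth case we use the strong convexity of $\Psi+B\pi_S$ and $\pi_S\le\pi_{S'}$:

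$$\frac{\|\mathbf d_{S'}-\mathbf d_S\|^2}{2L}\le\Psi(\mathbf d_{S'})+B\pi_S(\mathbf d_{S'})+\mathrm F_S\le\mathrm F_S-\mathrm F_{S'}\le\Delta_{j-1}.$$

The last step uses $\mathrm F_{S'}>\underline{\mathrm F}$.

Thus $D(z_{S'},z_S)\le R^2/2=\tau^2T/200$, and Theorem 6 applies. The gradients of the cuts are $(h_i,1)$ with $h_i\in\mathcal H\cup\{0\}$. So (11) reads $\ln\det(I+\tau^2\eta^{-2}K)>T/50$, with $K$ as in Definition 2 for uniform $\mu$. It follows that $\eta\le\tau\omega_T$, and $\Delta_j\le10BR\,\omega_T/\sqrt T$. □

**Corollary 8.** *In the setting of Theorem 7, let $\epsilon_t=\mathrm F(\boldsymbol\alpha)-\mathrm F^*_\delta$ for the output after $t\ge1$ calls. Let $\Gamma=LB^2$ in the smooth case and $\Gamma=\Lambda B$ in the Lipschitz case.*

1. *Under the width condition (4),*
$$\epsilon_t\le C'_pA\,LB^2\,t^{-1-p}\ \ \text{(smooth)},\qquad\epsilon_t\le C'_p\sqrt A\,\Lambda B\,t^{-(1+p)/2}\ \ \text{(Lipschitz)}.$$
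*Here $C'_p$ depends only on $p$, and is universal for $p\le1$. By Lemma 4, this applies with $p=1/V$ to VC classes and with every $p<1$ to trees.*
2. *For the Gaussian class of Lemma 4, $\epsilon_t\le C\,\Gamma\exp(-ct^{1/(P+1)})$, where $C,c>0$ depend only on the ball.*
3. *If $\mathcal H$ spans a space of dimension $r$, then $\epsilon_t\le C\,\Gamma\exp\big(-t/(1600(r+1))\big)$ with a universal $C$.*

*Proof.* Unless the algorithm has stopped with $\epsilon_t\le0$, the last completed stage has $2^j>t/4$.

In the smooth case of part 1, Theorem 7 and Lemma 3 give by induction

$$\Delta_j\le400\cdot2^{1+p}C_pA\,LB^2\,2^{-j(1+p)}.$$

The Lipschitz case is immediate.

For parts 2 and 3, Theorem 7 and $\Delta_{j-1}\le\Delta_0$ give $\Delta_j\le30\,\Gamma\omega_T$ for $j\ge1$. Apply the first part of Lemma 3 with $m=\lceil T^{P/(P+1)}\rceil$ and with $m=r$, respectively. □

**Remark 9.** *Suppose the learner approximates the edge in excess of $\gamma$, that is, $(\langle\mathbf d,h\rangle-\gamma)_+\ge\delta\pi_{\mathcal H}(\mathbf d)$. Then the argument of (13) gives $\underline{\mathrm F}\le\mathrm F(\boldsymbol\alpha)$ whenever $\|\boldsymbol\alpha\|_1\le\delta B$. The bounds on $\Delta_j$ use no property of the learner. So if the penalized problem has a solution $\boldsymbol\alpha^*$ and $B\ge\|\boldsymbol\alpha^*\|_1/\delta$, the rates of Corollary 8 hold relative to its true optimum.*

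## 4 Margin maximizing approaches

Let $y_n\in\{\pm1\}$ and $N\ge2$. Let $Z$ be a closed convex set of distributions on the sample that contains the uniform one. For a convex combination $f$ of hypotheses, define

$$\rho(f)=\min_{z\in Z}\sum_nz(n)\,y_nf(\mathbf x_n).$$

If $Z$ is the whole simplex, this is the minimum margin. If $Z$ is a capped simplex, it is the soft margin.

The minimum margin is only $\sqrt N$-Lipschitz for $\|\cdot\|$, so Theorem 7 would lose a power of $N$. The entropic geometry avoids this loss. Run Algorithm 1 with $n=N$ and $\tau^2=200(\ln N)/T$. At $z_t$, call the base learner, obtain $h_t$, and return its edge

$$\ell_t(z)=\sum_nz(n)\,y_nh_t(\mathbf x_n).$$

At the end, output the convex combination $f$ of the $h_t$ that maximizes $\rho$.

**Theorem 10.** *If every hypothesis returned has edge at least $g$, then after at most $T$ calls*

$$\rho(f)\ge g-60\,\big(1+\log_2(T+N^2)\big)\,\ln N\;\frac{\omega_T}{\sqrt T}.$$

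*The algorithm need not know $g$. For an exact base learner, one may take $g$ to be the supremum of $\rho$ over all convex combinations from $\mathcal H$.*

*Proof.* By the minimax theorem, some $z^\circ\in Z$ has $\max_t\ell_t(z^\circ)=\rho(f)$. Since $u\ge g$, its slack is $\eta\ge g-\rho(f)$, which we may assume positive. Also $D(z^\circ,z_0)\le\ln N=\tau^2T/200$.

Let $w$ be given by Theorem 6, and put $\bar w=\sum_nw(n)$ and $\mu=w/\bar w$. Then $a_i^\top Wa_j=\tau^2\bar w\,\langle h_i,h_j\rangle_{L_2(\mu)}$. Adding the all-ones matrix to this Gram matrix can only increase the determinant in (11). Hence

$$\eta\le\tau\sqrt{\bar w}\,\omega_T\le\sqrt{200\cdot18}\;\lambda\ln N\;\omega_T/\sqrt T.$$

For the last statement, note that under any $z\in Z$ the best edge is at least $\rho(f')$ for every convex combination $f'$. □

Lemmas 3 and 4 now give the following.

**Corollary 11.** *Let $\mathcal H=\pm\mathcal H_0$, where $\mathcal H_0$ is a $\{\pm1\}$-valued class of VC dimension at most $V$, and let $0<\epsilon\le1$. If the base learner always achieves edge $g$, then*

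$$\mathcal O\!\left(\Big(\frac{\ln N\,\ln(N/\epsilon)}{\epsilon}\Big)^{2V/(V+1)}\right)$$

*calls suffice to find a voting classifier with margin at least $g-\epsilon$. The constant is universal.*

Taking $\epsilon=g/2$ gives the weak learning bound stated in the introduction.

## 5 Lower Bounds

After $t$ calls, an algorithm can combine at most $t$ hypotheses and their negations. So it suffices to bound the quality of all ensembles of that size.

**Theorem 12.** *For every integer $V\ge1$ there is $c_V>0$ such that the following hold for every $t\ge1$.*

1. *There are a sample and a class $\mathcal H=\pm\mathcal H_0$, with $\mathcal H_0$ of VC dimension at most $V$, with the following property. Take $B=1$, any $\gamma\ge0$, suitable labels $y$ and $\mathrm G(f)=\frac12\|y-f\|^2$. Then every ensemble of $t$ hypotheses and their negations has error at least $c_Vt^{-1-1/V}$. For $\mathrm G(f)=\|y-f\|$ and $\gamma=0$, the error is at least $c_Vt^{-1/2-1/(2V)}$.*
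2. *There are a labeled sample and a $\{\pm1\}$-valued class satisfying (4) with $p=1/V$ and $A=360$, such that every vote of $t$ hypotheses and their negations misses the largest minimum margin by at least $c_Vt^{-1/2-1/(2V)}$.*

*Proof.* By Bertrand's postulate, choose a prime $q\ge5$ with $q^V\ge2t$ and $q=\mathcal O(t^{1/V})$. Put $\theta=q^{-(V+1)/2}\le\frac15$. It suffices to prove bounds of order $\theta^2$ for the squared loss and of order $\theta$ in the other two cases.

The projective space of dimension $V$ over $\mathbb F_q$ has $J=(q^{V+1}-1)/(q-1)\in[q^V,2q^V]$ points, and equally many hyperplanes. Let $h_j$ be $-1$ on the $j$-th hyperplane and $+1$ elsewhere. A shattered set is linearly independent and lies in a hyperplane, so this class has VC dimension at most $V$.

Each hyperplane contains $k=(q^V-1)/(q-1)$ points, and each point lies on $k$ hyperplanes. Two hyperplanes share $k-q^{V-1}$ points. So each $h_j$ has mean $b=1-2k/J\in[\frac12,1]$, and the average of all the $h_j$ is the constant $b$.

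Let $\boldsymbol\beta\in\mathbb R^J$ have sum $s$ and at most $t\le J/2$ nonzero entries. Then $|\boldsymbol\beta|^2\ge2s^2/J$, and the intersection numbers give

$$\operatorname{Var}\Big(\sum_j\beta_jh_j\Big)=\frac{4q^{V-1}}J\Big(|\boldsymbol\beta|^2-\frac{s^2}J\Big)\ge\theta^2s^2. \tag{14}$$

1. Take the points as the sample, and $y\equiv b+\gamma/b$. Let $\boldsymbol\beta$ be the signed coefficients of the ensemble and $f=\sum_j\beta_jh_j$. By (14),

$$\|f-b\|^2\ge b^2(1-s)^2+\theta^2s^2\ge\theta^2/2.$$

For the squared loss, $\|\boldsymbol\alpha\|_1\ge s$ gives

$$\mathrm F(\boldsymbol\alpha)\ge\gamma+\frac{\gamma^2}{2b^2}+\frac12\|f-b\|^2.$$

The uniform ensemble attains the sum of the first two terms, so the error is at least $\theta^2/4$. For the loss $\|y-f\|$ with $\gamma=0$, the optimum is 0 and the error is at least $\theta/\sqrt2$.

2. Take two copies of the points and one further example, all labeled $+1$. On these three parts define the hypotheses

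$$(h_j,-h_j,1)\ \ (j=1,\dots,J),\qquad(-1,1,1),\qquad(1,1,-1),$$

and add their negations. The first family has VC dimension at most $V$. The other two functions add at most two dimensions, so Lemma 4 gives (4) with $A=360$.

Let a vote have signed coefficients $\beta_j$, $\beta'$ and $\beta''$, and put $f=\sum_j\beta_jh_j-\beta'$. Its margin is

$$\rho=\min\big(\beta''-\|f\|_\infty,\ s+\beta'-\beta''\big).$$

Adding twice the first entry to the second gives $3\rho\le1-2\|f\|_\infty$. The value $\frac13$ is attained with equal $\beta_j$, $s=\frac2{3(1+b)}$, $\beta'=bs$ and $\beta''=\frac13$.

Now let a vote of $t$ hypotheses have $\rho=\frac13-\epsilon$. Then $\|f\|_\infty\le\frac32\epsilon$ and $s+\beta'\ge2\rho$. The mean of $f$ is $bs-\beta'\ge-\frac32\epsilon$. Adding the last two inequalities gives $(1+b)s\ge\frac23-\frac72\epsilon$.

If $\epsilon\le\frac1{21}$, then $s\ge\frac14$, and (14) yields $\frac32\epsilon\ge\theta/4$. Otherwise $\epsilon>\frac1{21}>\theta/6$. In both cases $\epsilon\ge\theta/6$. □

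Finally we show that coordinate descent cannot reach these rates, even for threshold functions on the line. For that class Corollary 8 gives $\mathcal O(t^{-2})$. The argument follows Canon and Cullum [CC68].

**Proposition 13.** *Fix $\gamma,C,\varepsilon>0$. There is a penalized least squares problem over threshold functions, with labels bounded by $1+\frac32\gamma$ and a solution of $\ell_1$ norm one, with the following property. Suppose an algorithm starts at $\mathbf 0$ and in each iteration minimizes $\mathrm F$ exactly along one coefficient, over an interval that contains its current value. Then its error exceeds $Ct^{-1-\varepsilon}$ for some $t\ge1$.*

*Proof.* Take the sample $1,\dots,3n$. Let $h_j(x)=1$ for $x\ge j$ and $h_j(x)=-1$ otherwise. The functions $h_1,\dots,h_{3n}$ are linearly independent.

Let $f^*=\frac1n\sum_{j=n+1}^{2n}h_j$. Let $\mathbf d$ equal $-\frac32\gamma$, $0$ and $\frac32\gamma$ on the three thirds of the sample, and put $y=f^*+\mathbf d$. All edges under $\mathbf d$ are at most $\gamma$ in absolute value, and those of $h_{n+1},\dots,h_{2n}$ equal $\gamma$. So $f^*$ is optimal, and the error of any ensemble is at least $\frac12\|f_{\boldsymbol\alpha}-f^*\|^2$.

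Suppose the error is at most $Ct^{-1-\varepsilon}$ for all $t$. Then the signed coefficients converge to those of $f^*$.

A step of length $\hat\alpha$ lowers $\mathrm F$ by at least $\hat\alpha^2/2$. By the Cauchy–Schwarz inequality, steps $2^l+1,\dots,2^{l+1}$ have total length at most $\sqrt{2C}\,2^{-l\varepsilon/2}$. So there is $t_0$, depending only on $C$ and $\varepsilon$, after which the total length is below $\frac12$.

At time $t_0$, at most $t_0$ coefficients are nonzero. Their $\ell_1$ distance from the limit is therefore at least $1-t_0/n$. This is a contradiction for $n>2t_0$. □

## 6 Conclusion

For base classes that satisfy a width condition, the $\ell_1$-regularized problem and the margin problem can be solved with polynomially fewer calls than the general rates suggest. The sample size does not enter the bounds for smooth and Lipschitz losses, and enters only logarithmically for margins. Under the width condition satisfied by VC classes, the exponents are the best that ensembles of the same size allow.

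The price is a convex program with a matrix variable at each call. We have not analyzed inexact solutions of these programs, and we make no claim about running time. It remains open whether a cheaper update attains the same rates, and which of the logarithmic factors in Theorem 10 are needed.
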